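\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\betta}{\boldsymbol{\eta}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}

\title{\bf Bounding the Error of an Estimated Optimal Value by Tracking the Largest Estimate on Each Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Megiddo, Wasserkrug, Davidovich and Shtern proved that the expected error of an estimator of optimal values is at most its expected total deviation from the optimality conditions.
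This paper gives a simpler proof, based on one sequence of numbers: the largest estimate among the sub-instances with $k$ free variables, for $k=0,\ldots,n$.
The sequence leads from the optimal value to the estimated one, and each step is bounded by a single deviation.
The proof uses neither the optimal values of intermediate sub-instances nor their dynamic-programming equation.
\end{abstract}

\section{Introduction}

Suppose that a maximization problem in $n$ binary variables is drawn at random from a countable collection.
Fixing the last $n-k$ variables leaves a {\em sub-instance} with $k$ free variables.
An estimator $V$ assigns a number to every sub-instance, and is exact when no variable is free.
Its {\em deviation} at a sub-instance is the best estimate available after one more variable is fixed, minus the current estimate.
Denote by $\Phi_n$ the expected absolute error of $V$ on the whole instance, and by $\Psi_n$ the expected sum of its absolute deviations.
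The main theorem of Megiddo, Wasserkrug, Davidovich and Shtern \cite[Theorem~10]{mwds} is that $\Phi_n\le\Psi_n$.
It is stated there for the Knapsack problem and applied to arbitrary functions of binary variables.
It justifies training an estimator without solved instances.

The proof in \cite{mwds} is an induction over the tree of sub-instances, which bounds the error at a node by the errors at its children and one deviation.
Two standard arguments of dynamic programming also give the theorem.
One propagates the maximum error from level to level, using the non-expansiveness of the Bellman operator; see \cite[Theorem~5.5]{yu} for a recent finite-horizon version.
This is the shortest earlier argument that we know.
The other adds deviations along an optimal path and along a greedy path; see, for example, \cite[Appendix~B.4]{llh}.
A general treatment of value approximation for combinatorial optimization is given in \cite{dswm}.

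Each of these proofs first introduces an object with which to compare $V$, either the optimal value function on all sub-instances or a pair of paths.
The proof below needs no such object.
Let $M_k$ be the largest estimate among the sub-instances with $k$ free variables.
Then $M_0$ is the optimal value, $M_n$ is its estimate, and the definition of the deviation bounds $M_{k-1}-M_k$.
This is the whole argument (Proposition~\ref{main}).
The rest of the paper translates it into the settings of \cite{mwds}.

The ingredients are classical.
The number $M_k$ is the value of a fixed-depth lookahead, as in Korf's minimin search \cite{korf}.
Adding differences of successive approximations is the device behind the error estimate in Banach's fixed-point theorem; see \cite{denardo} for contractions in dynamic programming.
Adding the profit already collected to the estimate of the remaining profit, as we do for Knapsack, is the evaluation rule of \cite{hnr}.
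The bound of Proposition~\ref{main} is sharper than that of \cite{mwds}, but it also follows from the two standard arguments.
Thus, the contribution is the proof, which we have not seen used for this inequality.

\section{Maximizing over a set of binary vectors}

\begin{definition}
An {\em instance} of dimension $n$ is a nonempty set $F\subseteq\{0,1\}^n$ together with a function $f:F\to\bbR$ to be maximized.
For $k=0,\ldots,n$, its {\em level} $k$ is
\[
F_k=\big\{(0,\ldots,0,x_{k+1},\ldots,x_n)~:~\bx\in F\big\}~.
\]
For $k\ge1$, the {\em children} of $\bxi\in F_k$ are those of the vectors $\bxi$ and $\bxi+\be^k$ that lie in $F_{k-1}$, where $\be^k$ is the $k$th unit vector.
\end{definition}

Thus, $F_0=F$ and $F_n=\{\bzero\}$.
Setting the $k$th coordinate to zero maps $F_{k-1}$ onto $F_k$.
Hence every member of $F_{k-1}$ is a child, and every member of $F_k$ has one.

\begin{definition}\label{value}
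A {\em value function} $V$ is any family of mappings $V_k:F_k\to\bbR$, $k=0,\ldots,n$, with $V_0=f$.
For $k\ge1$, its {\em deviation} at $\bxi\in F_k$ is
\begin{equation}\label{dev}
\delta(k;\bxi)=\max\big\{V_{k-1}(\bxi')~:~\bxi'\text{ is a child of }\bxi\big\}-V_k(\bxi)~.
\end{equation}
Denote $\varepsilon_k=\max_{\bxi\in F_k}|\delta(k;\bxi)|$.
\end{definition}

\begin{prop}\label{main}
For every instance and every value function $V$,
\[
\Big|\max_{\bx\in F}f(\bx)-V_n(\bzero)\Big|~\le~\varepsilon_1+\cdots+\varepsilon_n~.
\]
\end{prop}

\begin{proof}
Let $M_k=\max_{\bxi\in F_k}V_k(\bxi)$, so that $M_0=\max f$ and $M_n=V_n(\bzero)$.
The children of the members of $F_k$ make up $F_{k-1}$, so by (\ref{dev}),
\[
M_{k-1}=\max_{\bxi\in F_k}\big\{V_k(\bxi)+\delta(k;\bxi)\big\}~.
\]
Since $-\varepsilon_k\le\delta(k;\bxi)\le\varepsilon_k$, this gives $-\varepsilon_k\le M_{k-1}-M_k\le\varepsilon_k$.
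Add these inequalities over $k=1,\ldots,n$.
\end{proof}

Now let the instance be random, and suppose that a value function is given for each instance.
With $V^*=\max f$, define
\[
\Phi_n(V,V^*)=\EE\Big[\,\big|V^*-V_n(\bzero)\big|\,\Big]~,\qquad
\Psi_n(V)=\EE\bigg[\sum_{k=1}^n\sum_{\bxi\in F_k}|\delta(k;\bxi)|\bigg]~,
\]
where the value $+\infty$ is allowed.
The number $\varepsilon_k$ is one of the terms of the $k$th inner sum.
Averaging Proposition~\ref{main} over the instances therefore proves the following.

\begin{theorem}\label{general}
For every $n$, every distribution over instances of dimension $n$, and every value function $V$,
\[
\Phi_n(V,V^*)\le\Psi_n(V)~.
\]
\end{theorem}

The case $F=\{0,1\}^n$ is the setting of \cite[Section~2]{mwds}.
That paper also bounds the error at each sub-instance, and we obtain this bound by restriction.
For $\betta\in F_k$ and $\ell=0,\ldots,k$, denote
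\[
F_\ell(\betta,k)=\big\{\bxi\in F_\ell~:~\xi_j=\eta_j\text{ for all }j>k\big\}~,
\]
and let $V^*_k(\betta)$ be the maximum of $f$ over $F_0(\betta,k)$.

\begin{prop}\label{sub}
For every instance, value function $V$, $k=1,\ldots,n$, and $\betta\in F_k$,
\[
\big|V^*_k(\betta)-V_k(\betta)\big|~\le~\sum_{\ell=1}^k~\max_{\bxi\in F_\ell(\betta,k)}|\delta(\ell;\bxi)|~.
\]
\end{prop}

\begin{proof}
Ignoring the last $n-k$ coordinates, regard $f$ on $F_0(\betta,k)$ as an instance of dimension $k$.
Its levels are the sets $F_\ell(\betta,k)$.
Their members have the same children as before, hence the same deviations.
Apply Proposition~\ref{main}.
\end{proof}

Replacing each maximum by a sum gives \cite[Proposition~4]{mwds}.
The case in which all deviations vanish gives \cite[Theorem~5]{mwds}.

\begin{remark}
For comparison, write the first term on the right of (\ref{dev}) as $(T_kV_{k-1})(\bxi)$.
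The non-expansiveness proof of Proposition~\ref{main} introduces all the functions $V^*_k$, establishes $V^*_k=T_kV^*_{k-1}$, checks that $T_k$ is non-expansive, splits the error as
\[
V^*_k-V_k=\big(T_kV^*_{k-1}-T_kV_{k-1}\big)+\delta(k;\cdot)~,
\]
and solves the resulting recursion for $\|V^*_k-V_k\|_\infty$.
That proof is already short, and it also covers random transitions.
It rests on the same two facts as ours: a maximum can be computed in groups, and it moves by at most $\varepsilon$ if every entry does.
We apply these facts to $V$ itself, which removes the functions $V_k^*$, their equation, the operators and the splitting of the error.
This is possible because, for deterministic problems, the composition $T_n\cdots T_{k+1}$ is just the maximum over level $k$.
\end{remark}

\section{The Knapsack problem}

An instance $\bi=(\bc,\ba,b)$, with all $a_j>0$, asks for the maximum of $\bc^\top\bx$ over those $\bx\in\{0,1\}^n$ that satisfy $\ba^\top\bx\le b$.
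Two formulations are considered in \cite{mwds}.

\subsection{Feasible sub-instances only}\label{knap}

Let $b\ge0$, let $F$ be the feasible set, and let $f(\bx)=\bc^\top\bx$.
Removing items preserves feasibility, so
\[
F_k=\big\{\bxi\in\{0,1\}^n~:~\xi_1=\cdots=\xi_k=0,~~\ba^\top\bxi\le b\big\}~.
\]
For $\bxi\in F_k$, let $V^*(k;\bi,\bxi)$ be the largest profit obtainable from items $1,\ldots,k$ with capacity $b-\ba^\top\bxi$.
An estimator is any real function $V(k;\bi,\bxi)$ on the same domain with $V(0;\bi,\cdot)=0$.
The two cases in \cite[Definition~7]{mwds} amount to
\begin{equation}\label{kdev}
\delta(k;\bi,\bxi)=\max_t\big\{c_kt+V(k-1;\bi,\bxi+t\be^k)\big\}-V(k;\bi,\bxi)~,
\end{equation}
where $t$ ranges over the values in $\{0,1\}$ with $\ba^\top\bxi+a_kt\le b$, that is, those for which $\bxi+t\be^k$ is a child of $\bxi$.

Add the profit already collected:
\[
W_k(\bxi)=\bc^\top\bxi+V(k;\bi,\bxi)~.
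\]
Then $W_0=f$ and $W_n(\bzero)=V(n;\bi,\bzero)$.
The deviation (\ref{dev}) of $W$ equals (\ref{kdev}), because $\bc^\top\bxi$ cancels.
Theorem~\ref{general} for $W$ is therefore exactly the theorem of \cite{mwds}:

\begin{theorem}[{\cite[Theorem~10]{mwds}}]\label{knapthm}
For every $n$, every distribution over feasible Knapsack instances of dimension $n$, and every estimator $V$,
\[
\EE\Big[\,\big|V^*(n;\bi,\bzero)-V(n;\bi,\bzero)\big|\,\Big]
~\le~
\EE\bigg[\sum_{k=1}^n\sum_{\bxi\in F_k}\big|\delta(k;\bi,\bxi)\big|\bigg]~.
\]
\end{theorem}

The maximum of $f$ over $F_0(\betta,k)$ is $\bc^\top\betta+V^*(k;\bi,\betta)$.
Hence Proposition~\ref{sub} for $W$ also gives the bound for each feasible sub-instance, \cite[Proposition~9, inequality~(4)]{mwds}.

\subsection{Formulation with an artificial variable}

Denote $A=\sum_ja_j$ and $C=\sum_jc_j$.
The second formulation maximizes $\bc^\top\bx-Cx_0$ subject to $\ba^\top\bx-Ax_0\le b$, where the binary variable $x_0$ is free in every sub-instance.
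For a feasible instance, let $F=\{\bx\in\{0,1\}^n:\ba^\top\bx\le b+A\}$ and $f(\bx)=\bc^\top\bx+h(\bx)$, where
\[
h(\bx)=\max\big\{-Cx_0~:~x_0\in\{0,1\},~~\ba^\top\bx-Ax_0\le b\big\}~.
\]
Exactness on level $0$ now means $V(0;\bi,\bx)=h(\bx)$.
The same $W$ again satisfies $W_0=f$, and its deviation is (\ref{kdev}) with $b+A$ in place of $b$.
Thus, the inequality of Theorem~\ref{knapthm} holds for this formulation too.

\section{Examples}

\subsection{Weighted satisfiability}

For Boolean functions $\beta_i$ with weights $c_i$, take $F=\{0,1\}^n$ and $f=\sum_ic_i\beta_i$ in Theorem~\ref{general}.

\subsection{Weighted independent sets}

Let $G$ be a graph on the nodes $1,\ldots,n$ with weights $\bw\in\bbR^n$, and let $V^*(G)$ be the largest weight of an independent set.
Let $N(i)$ consist of $i$ and its neighbors.

\begin{definition}
Let $V$ be a real function on the induced sub-graphs of $G$, with $V(\emptyset)=0$.
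For a nonempty induced sub-graph $H$ with highest node $i_H$, denote
\[
d(H)=\max\big\{V(H\setminus\{i_H\}),~w_{i_H}+V(H\setminus N(i_H))\big\}-V(H)~.
\]
Let $\mathcal H$ be the set of nonempty sub-graphs, including $G$, that can be reached from $G$ by repeating the two deletions in this formula.
\end{definition}

\begin{prop}
For every such $V$,
\[
|V^*(G)-V(G)|~\le~\sum_{H\in\mathcal H}|d(H)|~.
\]
\end{prop}

\begin{proof}
Let $F$ consist of the incidence vectors of independent sets, and let $f(\bx)=\bw^\top\bx$.
For $\bxi\in F_k$, let $H_k(\bxi)$ be induced by the nodes $i\le k$ that have no neighbor $j$ with $\xi_j=1$.
Put $W_k(\bxi)=\bw^\top\bxi+V(H_k(\bxi))$, so that $W_0=f$ and $W_n(\bzero)=V(G)$.

Let $k\ge1$ and $H=H_k(\bxi)$.
If $k\notin H$, then the only child is $\bxi$, its sub-graph is again $H$, and the deviation of $W$ is zero.
If $k\in H$, then $i_H=k$, the two children have the sub-graphs $H\setminus\{k\}$ and $H\setminus N(k)$, and the deviation is $d(H)$.
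The two cases also show that every nonempty $H_k(\bxi)$ lies in $\mathcal H$.
Hence $\varepsilon_k\le\sum_{H\in\mathcal H:\,i_H=k}|d(H)|$, and Proposition~\ref{main} gives the claim.
\end{proof}

This implies \cite[Proposition~17]{mwds}, where $|d(H)|$ is counted as many times as $H$ occurs in the recursion.
The condition $V(\emptyset)=0$ is implicit there.
It is needed because adding a constant to $V$ changes no $d(H)$.

\subsection{Maximum cut}

For a symmetric reward matrix $(R_{ij})$, take $F=\{0,1\}^n$ and denote
\[
g_k(\bxi)=\sum_{i>k}\sum_{j>k}R_{ij}\,\xi_i(1-\xi_j)~.
\]
Then $f=g_0$ is the objective and $g_n=0$.
For $\bxi\in F_k$ and $t\in\{0,1\}$,
\[
g_{k-1}(\bxi+t\be^k)-g_k(\bxi)=\sum_{j>k:~\xi_j\ne t}R_{kj}~,
\]
which is the reward for $x_k=t$ in the optimality equation of \cite[Section~5.3]{mwds}.
So, if an estimator $V$ vanishes on level $0$, its deviations from that equation are the deviations of the value function $W_k=g_k+V(k;\cdot)$, and Theorem~\ref{general} applies.

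\begin{thebibliography}{9}

\bibitem{dswm}
O.~Davidovich, S.~Shtern, S.~Wasserkrug, and N.~Megiddo.
\newblock Heuristics for combinatorial optimization via value-based reinforcement learning: a unified framework and analysis.
\newblock {\em arXiv preprint arXiv:2512.08601}, 2025.

\bibitem{denardo}
E.~V. Denardo.
\newblock Contraction mappings in the theory underlying dynamic programming.
\newblock {\em SIAM Review}, 9(2):165--177, 1967.

\bibitem{hnr}
P.~E. Hart, N.~J. Nilsson, and B.~Raphael.
\newblock A formal basis for the heuristic determination of minimum cost paths.
\newblock {\em IEEE Transactions on Systems Science and Cybernetics}, 4(2):100--107, 1968.

\bibitem{korf}
R.~E. Korf.
\newblock Real-time heuristic search.
\newblock {\em Artificial Intelligence}, 42(2--3):189--211, 1990.

\bibitem{llh}
S.~Li, Y.~Li, and K.~He.
\newblock Compressing value predictions for learning-augmented metrical task systems.
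\newblock {\em arXiv preprint arXiv:2609.33580}, 2026.

\bibitem{mwds}
N.~Megiddo, S.~Wasserkrug, O.~Davidovich, and S.~Shtern.
\newblock Finding probably approximate optimal solutions by training to estimate the optimal values of subproblems.
\newblock {\em arXiv preprint arXiv:2511.02048}, 2025.

\bibitem{yu}
T.~Yu.
\newblock CC-AOS: cost- and horizon-conditioned amortized backward induction for finite-horizon optimal stopping.
\newblock {\em arXiv preprint arXiv:2607.22774}, 2026.

\end{thebibliography}

\end{document}
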